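# The Shape of the Support of the Instruments in Selection Models without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies endogenous selection with a random coefficients index when the instruments can change the decision of every individual. Under monotonicity, this identifies the law of the outcome. Without monotonicity, we show that a convex support containing no line gives identification if and only if it is an ellipsoid or a paraboloid. For other supports, we study the largest ratio between the probabilities that two observationally equivalent populations give to an event. It is at least the Banach–Mazur distance from the support to the ball. With two instruments it is at most 2, with equality for all polygons. With $k$ instruments it equals $k$ for the orthant and grows essentially like $2^k$ for a box. On an ellipsoid, we obtain a minimax rate-optimal estimator of the law of the outcome and root-$n$ inference on the Gini index.

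## 1. Introduction

When the decision to answer a survey depends on the answer, the respondents do not reveal the law of the outcome in the population. A remedy is to use instruments, such as incentives, which act on the decision but not on the outcome. The usual model has a scalar unobserved resistance to responding. This amounts to the monotonicity condition of [IA] (see [V]). In that model, the law of the outcome is identified when the instruments move the response probability from 0 to 1 (see [HV]). This support condition says that everybody is a *switcher*: each individual responds at some values of the instruments and not at others.

Monotonicity is implausible when people react differently to the same incentives. Gautier [G], building on [GH, GK], replaces it by a selection equation with random coefficients. He identifies the law of the outcome under large support assumptions, or by extrapolation in quasi-analytic classes (see also [GG]). We ask what becomes of the original condition in this model. *If everybody is a switcher, is the law of the outcome identified?*

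With one instrument ranging over a compact interval, a switcher responds at exactly one endpoint, so the answer is yes. Now take two instruments ranging over $[-1,1]^2$. Suppose that an individual responds when $\ell(z)>T$, where $\ell$ and $T$ are independent and $\mathbb P(T\le t)=t^2$ on $[0,1]$. In a first group, $\ell$ is uniform among $\pm z_1,\pm z_2$, and the response probability is $\|z\|^2/4$. In a second group, which is twice as large, $\ell$ is uniform among $(\pm z_1\pm z_2)/2$, and the response probability is $\|z\|^2/8$. The two groups supply equally many respondents at every $z$. If $Y$ is the indicator of one of them, the data cannot tell whether its mean is $1/3$ or $2/3$. We show that no such example exists on a disc, and that no convex planar support without a line admits a worse one.

The closest earlier work comes from two literatures. In econometrics, [Go] characterizes identification with finitely many instrument values by the existence of signed weights which count each response type once (see also [NPS]). In tomography, the radial weights that we use on the ball are the classical examples of nonuniqueness for the interior problem [N, Section VI.4]. Boman [B] proves that the Radon transform of a nonzero compactly supported distribution can be carried by the supporting hyperplanes of a convex body only if the body is an ellipsoid. Hägg [Ha] obtains an ellipse criterion for two nested planar sets. These two results rule out exact weights. They do not decide identification, for which limits of weights suffice, and they do not measure its failure. Like them, we use the fact that the moments of a Radon transform are polynomials in the direction.

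Section 2 presents the model. Section 3 characterizes the convex supports which identify the law of the outcome, with no smoothness, moment, or sign restriction on the coefficients. Section 4 quantifies what is lost on the other supports. Section 5 applies the results to surveys.

## 2. Preliminaries

### 2.1. Notations

We denote by $\sigma$ the spherical measure on $\mathbb S^{k-1}$. For a finite signed measure $\nu$, $m(\nu)$ is its total mass, $\|\nu\|$ its total variation, and $\nu^\pm$ are its positive and negative parts. Ellipsoids are solid. A paraboloid is an invertible affine image of $\{z_1\ge z_2^2+\dots+z_k^2\}$.

The Fourier transform is $\hat g(\xi)=\int e^{i\xi^\top z}g(z)dz$. The Radon transform $\mathcal Rg(\theta,p)$ is the integral of $g$ over $\{\theta^\top z=p\}$. We use the following standard facts (see [He, Chapter I] and [S]).

- *Slice theorem.* The Fourier transform of $\mathcal Rg(\theta,\cdot)$ is $r\mapsto\hat g(r\theta)$.
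- *Paley–Wiener–Schwartz theorem.* An entire function of exponential type with polynomial growth on $\mathbb R^k$ is the Fourier transform of a compactly supported distribution. The support lies in the unit ball if the function is $O(e^{\|\mathrm{Im}\,\xi\|})$.
- *Support theorem.* If $g\in C_c^\infty$ and $\mathcal Rg$ vanishes on all hyperplanes which miss a compact convex set, then $g$ is supported in that set.

### 2.2. Baseline setup

The researcher observes $(Z,R,RY)$, where $Z\in\mathbb R^k$, $k\ge2$, and
$$R=1\{A+B^\top Z>0\},\qquad Z\text{ is independent of }(Y,A,B).\tag{1}$$
Covariates can be conditioned upon and are omitted. The *type* of an individual is $\Gamma=(A,B)/\|(A,B)\|\in\mathbb S^k$.

Unless stated otherwise, $\Omega=\mathrm{supp}(Z)$ is convex, has a nonempty interior, and contains no line, and $Z$ has a density $f_Z$ which is positive a.e. on $\Omega$. If $\Omega$ contained a line and $\Gamma$ had a density, the argument of [G, Theorem 2] would identify the law of $Y$ at infinity.

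Let $\mathcal W$ be the set of switchers, namely the types $(a,b)$ such that $a+b^\top z$ takes positive and negative values on $\Omega$. We maintain
$$\mathbb P(\Gamma\in\mathcal W)=1.\tag{2}$$
A *population* is a law of $(Y,\Gamma)$ satisfying (2). Define
$$u=u(\theta)=\sup_{z\in\Omega}\theta^\top z,\qquad v=v(\theta)=\inf_{z\in\Omega}\theta^\top z=-u(-\theta).$$
A switcher can be represented by a pair $(\theta,p)$, with $\theta\in\mathbb S^{k-1}$ and $v<p<u$, and responds when $\theta^\top z>p$.

For a finite signed measure $\nu$ on $\mathcal W$, let
$$\mathcal H\nu(z)=\nu\{(a,b):a+b^\top z>0\},\qquad z\in\Omega.$$
This is the hemispherical transform restricted to $\Omega$. Equalities between transforms hold a.e.

The constant 1 is the transform of two unit masses at antipodal switchers. When $\Omega$ is compact and $\psi$ is Lipschitz on $[v,u]$, we have $\psi(\theta^\top z)=\psi(v)+\int_v^u\psi'(p)1\{\theta^\top z>p\}dp$. Hence there is a measure $\nu$ such that
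$$\psi(\theta^\top\cdot)=\mathcal H\nu,\qquad m(\nu)=\psi(u)+\psi(v),\qquad\|\nu\|\le2|\psi(v)|+\int_v^u|\psi'|.\tag{3}$$
This measure is nonnegative if $\psi$ is nonnegative and nondecreasing.

### 2.3. Observational equivalence

Two populations are *equivalent* if they yield the same law of $(Z,R,RY)$. Let $\rho(\Omega)\in[1,\infty]$ be the smallest constant such that
$$\mathbb P(Y\in D)\le\rho(\Omega)\,\mathbb P'(Y\in D)$$
for all equivalent populations $\mathbb P,\mathbb P'$ and all Borel sets $D$. The law of $Y$ is identified if and only if $\rho(\Omega)=1$. Let $C(\Omega)\subset\mathbb R^{k+1}$ be the closed cone generated by $\{1\}\times\Omega$.

**Lemma 1.** *Write $\rho=\rho(\Omega)$.*

1. *$\rho$ is the supremum of $m(\mu_1)/m(\mu_2)$ over the nonzero finite nonnegative measures on $\mathcal W$ such that $\mathcal H\mu_1=\mathcal H\mu_2$.*
2. *The supremum of the total variation distance between the laws of $Y$ in equivalent populations is $(\rho-1)/(\rho+1)$, read as 1 if $\rho=\infty$.*
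3. *If $C(\Omega)$ and $C(\Omega')$ are linearly isomorphic, then $\rho(\Omega)=\rho(\Omega')$.*

*Proof.* By (1), $\mathbb P(Y\in D,R=1|Z=\cdot)$ is the transform of the measure $\mathbb P(Y\in D,\Gamma\in\cdot)$, whose mass is $\mathbb P(Y\in D)$. A nonzero nonnegative measure has a nonzero transform, because each switcher responds on a set of positive volume. So $\rho$ is at most the supremum. Conversely, if $\mathcal H\mu_1=\mathcal H\mu_2$, the populations
$$\frac{\delta_1\otimes\mu_1+\delta_0\otimes\mu_2}{m(\mu_1)+m(\mu_2)}\quad\text{and}\quad\frac{\delta_1\otimes\mu_2+\delta_0\otimes\mu_1}{m(\mu_1)+m(\mu_2)}\tag{4}$$
are equivalent. This proves 1.

If $x$ and $x'$ are the two probabilities of $\{Y\in D\}$, adding $x\le\rho x'$ and $1-x'\le\rho(1-x)$ gives $x-x'\le(\rho-1)/(\rho+1)$. The pairs (4) approach this bound.

Finally, $\mathcal W$ consists of the linear forms which take both signs on $C(\Omega)$, up to positive scaling. The equality $\mathcal H\mu_1=\mathcal H\mu_2$ means that $\mu_1\{\gamma^\top s>0\}=\mu_2\{\gamma^\top s>0\}$ for a.e. $s\in C(\Omega)$. Both descriptions are invariant under linear isomorphisms. ∎

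Because $\Omega$ contains no line, $C(\Omega)$ is pointed, hence isomorphic to the cone of a compact support. It is isomorphic to the cone of a ball exactly when $\Omega$ is an ellipsoid or a paraboloid. Indeed, such a cone lying in $\{s_0\ge0\}$ either meets $\{s_0=0\}$ only at the origin or is tangent to it.

## 3. Supports Which Identify the Law of the Outcome

### 3.1. Convex supports

We start with the classical radial construction. Let $\chi$ be a smooth probability density with compact support in $(0,1)$. For $\delta\in(0,1]$, set
$$\psi_\delta(p)=\frac1\delta\chi\Big(\frac{1-|p|}{\delta}\Big),\qquad\Psi_\delta(p)=\int_p^\infty\psi_\delta,\qquad\hat w_\delta(\xi)=\hat\psi_\delta(\|\xi\|).$$
The function $\Psi_\delta$ takes values in $[0,2]$ and equals 1 on $[-1+\delta,1-\delta]$.

**Lemma 2.** *The function $w_\delta$ is smooth and supported in the unit ball. Moreover,*
$$\int_{\theta^\top z>p}w_\delta(z)dz=\Psi_\delta(p)\ \text{ for all }(\theta,p),\qquad\int w_\delta^2\le C\delta^{-k}.$$

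*Proof.* Because $\hat\psi_\delta$ is even and entire, $\hat\psi_\delta(\sqrt{\xi^\top\xi})$ is entire on $\mathbb C^k$. It is bounded by $2e^{\|\mathrm{Im}\,\xi\|}$, since $|\mathrm{Im}\sqrt{\xi^\top\xi}|\le\|\mathrm{Im}\,\xi\|$. This gives the support. The bound $|\hat\psi_\delta(r)|\le2|\hat\chi(\delta r)|$ gives the smoothness and, by Plancherel's identity, the inequality. The slice theorem gives $\mathcal Rw_\delta(\theta,p)=\psi_\delta(p)$. ∎

When $\Omega$ is the unit ball, let $T=-A/\|B\|$ and $W=R\,w_\delta(Z)/f_Z(Z)$. By (1) and Lemma 2,
$$\mathbb E[W\,|\,Y,\Gamma]=\Psi_\delta(T).\tag{5}$$

**Theorem 1.** *The law of $Y$ is identified if and only if $\Omega$ is an ellipsoid or a paraboloid. This remains true if $\Gamma$ is required to have a bounded density which vanishes outside some hemisphere. When $\Omega$ is bounded, the hemisphere can be taken to be $\{b_1>0\}$.*

Thus the failure occurs under the restrictions of [G] on the density of $\Gamma$. For bounded supports, it even occurs under monotonicity in one instrument.

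*Proof.* Linear isomorphisms preserve hemispheres and bounded densities, so we can assume that $\Omega$ is compact. If it is an ellipsoid, we can take it to be the unit ball. Then (2) means that $|T|<1$ a.s. By (5) and dominated convergence, for all bounded measurable $\phi$,
$$\mathbb E[\phi(Y)]=\lim_{\delta\to0}\mathbb E[W\phi(Y)],\tag{6}$$
and the right-hand side is a function of the law of the data.

For the converse, assume identification among the populations with a bounded density carried by $\{b_1>0\}$. Let $\mathbb S_+=\{\theta\in\mathbb S^{k-1}:\theta_1\ge0\}$. Let $\mathcal N$ be the space of pairs $c=(c_1,c_2)$ of bounded measurable functions on $\mathbb S_+$ such that $c_j$ is orthogonal in $L^2(\mathbb S_+)$ to the homogeneous polynomials of degree $j$. For $c\in\mathcal N$ and $h\in\{u,v\}$, define
$$J_h(c)=\int_{\mathbb S_+}(c_1h+c_2h^2)d\sigma,\qquad d\nu=(c_1(\theta)+2pc_2(\theta))1\{\theta\in\mathbb S_+,\ v<p<u\}\,dp\,d\sigma(\theta).$$
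Integrating in $p$ and using orthogonality gives $\mathcal H\nu=-J_v(c)$ and $m(\nu)=J_u(c)-J_v(c)$. If $J_v(c)=0\ne J_u(c)$, then (4) applied to $\nu^\pm$ contradicts identification. Hence $J_u=\lambda J_v$ on $\mathcal N$ for some real $\lambda$.

Take for $c_j$ the residual of the projection of $u^j-\lambda v^j$ on the homogeneous polynomials of degree $j$. Then $0=J_u(c)-\lambda J_v(c)=\int(c_1^2+c_2^2)d\sigma$. By continuity, $u-\lambda v$ is a linear form and $u^2-\lambda v^2$ is a quadratic form on all of $\mathbb S_+$.

Because $k\ge2$, $\mathbb S_+$ contains two antipodal points $\pm\theta_0$. The width $u-v$ is positive at both, so $\lambda\neq1$. Write $u-\lambda v=(1-\lambda)\theta^\top z_0$, $\tilde u=u-\theta^\top z_0$, and $\tilde v=v-\theta^\top z_0$. Then $\tilde u=\lambda\tilde v$ on $\mathbb S_+$. At $\pm\theta_0$, this reads
$$\tilde u(\theta_0)=\lambda\tilde v(\theta_0),\qquad\tilde v(\theta_0)=\lambda\tilde u(\theta_0).$$
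Subtracting gives $\lambda=-1$. Therefore $\tilde u$ is even and positive, and $2\tilde u^2=u^2+v^2-2(\theta^\top z_0)^2$ is a quadratic form. Since $\tilde u$ is the support function of $\Omega-z_0$, the set $\Omega$ is an ellipsoid. ∎

**Remark 1.** The failure is not confined to exceptional populations. If a compact $\Omega$ is not an ellipsoid, the proof gives $\nu$ with a bounded density, $\mathcal H\nu=0$, and $m(\nu)\ne0$. Take any population with a binary outcome in which both densities of $\mathbb P(Y=j,\Gamma\in\cdot)$ are bounded away from zero on $\mathcal W\cap\{b_1>0\}$. Adding a small multiple of $(\delta_1-\delta_0)\otimes\nu$ changes the law of $Y$ but not the law of the data.

**Remark 2.** Without (2), the limit in (6) counts never takers zero times, switchers once, and always takers twice. If there are no always takers, it identifies the share of switchers and the law of their outcomes. Condition (2) can then be checked from the law of the data.

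### 3.2. Supports with a hole

Whether the whole ellipsoid is needed depends on the parity of the number of instruments.

**Theorem 2.** *Let $O$ be a nonempty open set whose closure lies in the open unit ball. Assume that $Z$ takes values in the unit ball, and that $f_Z$ vanishes on $O$ and is positive a.e. on the rest of the ball. The law of $Y$ is identified if and only if $k$ is odd.*

*Proof.* The switchers are those of the ball. For $g\in C_c^\infty$, Fourier inversion in polar coordinates gives
$$g(z)=\int F_g(\theta,\theta^\top z)d\sigma(\theta),$$
where $F_g(\theta,\cdot)$ is a positive multiple of the image of $\mathcal Rg(\theta,\cdot)$ under the Fourier multiplier $|r|^{k-1}$.

If $k$ is odd, the multiplier is a differential operator. Taking $g=w_\delta$ shows that $w_\delta(z)=0$ for $\|z\|<1-\delta$. So $w_\delta$ vanishes on $O$ for small $\delta$, and (6) still holds.

If $k$ is even, the kernel of the multiplier is a nonzero multiple of $p^{-k}$ away from the origin. Take a nonzero $g\ge0$ in $C_c^\infty(O)$. Then
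$$F_g(\theta,\pm1)=c_k\int g(z)(\pm1-\theta^\top z)^{-k}dz,\qquad c_k\neq0.$$
By (3), $g=\mathcal H\nu$ on the ball, with $m(\nu)=\int(F_g(\theta,1)+F_g(\theta,-1))d\sigma\ne0$. The measures $\nu^\pm$ have different masses and the same transform outside $O$. We conclude by (4). ∎

## 4. Identification up to a Factor

We now measure the failure of identification. The lower bounds below may use measures without densities. The next lemma shows that they also hold under the density restrictions of [G].

**Lemma 3.** *The supremum in Lemma 1.1 is unchanged if $\mu_1$ and $\mu_2$ must have bounded densities carried by a common hemisphere.*

*Proof.* Take $\Omega$ compact and $\mathcal H\mu_1=\mathcal H\mu_2$. Compose each index $z\mapsto a+b^\top z$ with an independent random affine map which is close to the identity, sends $\Omega$ into itself, and has a bounded density. Since $\|b\|$ is bounded away from zero on $\mathcal W$, this gives measures on $\mathbb S^k$ with bounded densities. The masses are unchanged, and the transforms are continuous and equal on $\Omega$. The mass outside $\mathcal W$ tends to zero as the map tends to the identity.

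Fix $z_0\in\Omega$. Remove from each measure the types who respond at $z_0$, and add their antipodes to the other measure. The two removed parts have equal masses, so the total masses and the equality of the transforms are preserved. Nobody now responds at $z_0$, which defines the hemisphere. Almost all the remaining nonswitchers never respond, so they can be deleted. ∎

### 4.1. A lower bound

For a compact $\Omega$, the Banach–Mazur distance $d(\Omega)$ to the ball is the least $\lambda$ such that $E\subseteq\Omega-z_0\subseteq\lambda E$ for some point $z_0$ and some ellipsoid $E$ centred at the origin. It is continuous in $\Omega$, equals 1 only for ellipsoids, and equals $k$ for simplices.

**Theorem 3.** *If $\Omega$ is compact, then $\rho(\Omega)\ge d(\Omega)$. If it is also centrally symmetric, then $\rho(\Omega)\ge d(\Omega)^2$.*

*Proof.* Assume that $\rho=\rho(\Omega)$ is finite. On the vector space of transforms, let
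$$q(g)=\inf\{\rho\,m(\mu_1)-m(\mu_2):\ g=\mathcal H\mu_1-\mathcal H\mu_2,\ \mu_1,\mu_2\ge0\}.$$
By Lemma 1, $q(0)=0$. So $q$ is sublinear, and it is finite because $q(g)+q(-g)\ge0$. The Hahn–Banach theorem gives a linear form $\Lambda\le q$. It satisfies
$$m(\mu)\le\Lambda(\mathcal H\mu)\le\rho\,m(\mu)\qquad\text{for all }\mu\ge0.$$
In particular, $\Lambda(1)\ge2$. By the duality between $L^1$ and $L^\infty$, for each $\theta$ there is a function $S_\theta:(v,u)\to[1,\rho]$ such that
$$\Lambda\Big(\int_v^u\varphi(p)1\{\theta^\top z>p\}dp\Big)=\int_v^u\varphi S_\theta\qquad\text{for all }\varphi\in L^1(v,u).$$

By (3), $\Lambda$ is defined on polynomials of degree at most two. Choose the origin so that $\Lambda$ vanishes on linear functions. Then $-v\Lambda(1)=\Lambda(\theta^\top z-v)\ge u-v>0$ for all $\theta$, so $v<0<u$. Define
$$M(\theta)=\Lambda\big((\theta^\top z)_+\big)=\int_0^uS_\theta,\qquad I(\theta)=\Lambda\big((\theta^\top z)_+^2\big)=\int_0^u2pS_\theta(p)dp.$$
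The function $M$ is even, and $Q(\theta)=I(\theta)+I(-\theta)=\Lambda((\theta^\top z)^2)$ is a quadratic form. We have
$$u\le M\le\rho u,\qquad u^2\le I\le\rho u^2,\qquad M^2/\rho\le I\le M^2.$$
The last bounds follow from $p\le\int_0^pS_\theta\le\rho p$ and $M^2=\int_0^u2S_\theta(p)\big(\int_0^pS_\theta\big)dp$. Bounding $I(\theta)$ in terms of $u(\theta)$, and $I(-\theta)$ in terms of $M(\theta)$, gives
$$(1+1/\rho)u^2\le Q\le\rho^2(1+1/\rho)u^2.$$
Since $\sqrt Q$ is the support function of an ellipsoid, $d(\Omega)\le\rho$.

In the symmetric case, put the origin at the centre instead. Then $Q$ is still a quadratic form and $2u^2\le Q\le2\rho u^2$, so $d(\Omega)^2\le\rho$. ∎

Theorem 5 shows that the two inequalities are equalities for the simplex and for the $\ell_1$ ball, whose distances are $k$ and $\sqrt k$.

### 4.2. Two instruments

With two instruments, the example of the introduction is the worst case.

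**Theorem 4.** *If $k=2$, then $\rho(\Omega)\le2$ for every $\Omega$. Hence the laws of $Y$ in two equivalent populations are at total variation distance at most $1/3$.*

We construct a signed weight of total mass 3 which gives a mass between 1 and 2 to the response set of every switcher. It is an inverse Markov–Krein transform of the uniform law on $\Omega$; see [KT] for this transform in several variables. For polygons, the construction was suggested by the hyperbolicity of their adjoint curves, proved in [K+]. We do not use that result.

*Proof.* We can assume that $\Omega$ lies in the unit disc and has the origin in its interior. Let $U$ be uniform on $\Omega$.

*Step 1: one direction.* The density of $\theta^\top U$ is proportional to the length of a chord, so it is concave on $[v,u]$. A concave density is a mixture of the triangular densities on $[v,u]$ with modes $t\in[v,u]$. Call $\tau$ the mixing probability.

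The triangular law with mode $t$ is that of $\beta_1v+\beta_2t+\beta_3u$, where $\beta$ is uniform on the probability simplex. Direct integration gives $\mathbb E[(\sum_j\beta_ja_j)^{-3}]=1/(a_1a_2a_3)$ for positive $a_j$. Hence, for $\lambda>u$,
$$\mathbb E\big[(\lambda-\theta^\top U)^{-3}\big]=\frac1{(\lambda-v)(\lambda-u)}\int\frac{\tau(dt)}{\lambda-t}.$$

We use the exponential representation of Markov and Krein [KN, Appendix]. For every probability $\tau$ on $[v,u]$, there is a measurable $\zeta:[v,u]\to[0,1]$ such that
$$(\lambda-v)\int\frac{\tau(dt)}{\lambda-t}=\exp\int_v^u\frac{\zeta(p)}{\lambda-p}dp.$$
Here $-\pi\zeta$ is the boundary value of the argument of the left-hand side, which has a nonpositive imaginary part in the upper half-plane. Set $S_\theta=1+\zeta\in[1,2]$ on $(v,u)$. Since $(\lambda-v)/(\lambda-u)=\exp\int_v^udp/(\lambda-p)$, we obtain
$$\mathbb E\big[(1-\theta^\top U/\lambda)^{-3}\big]=(1-v/\lambda)^{-3}\exp\int_v^u\frac{S_\theta(p)}{\lambda-p}dp.\tag{7}$$
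Extend $S_\theta$ by 3 on $(-\infty,v]$ and by 0 on $[u,\infty)$.

*Step 2: assembling the directions.* Near $\xi=0$, expand
$$\log\mathbb E\big[(1-\xi^\top U)^{-3}\big]=\sum_{j\ge1}P_j(\xi)/j,$$
where $P_j$ is a homogeneous polynomial of degree $j$. Comparing the powers of $1/\lambda$ in the logarithm of (7) gives
$$P_j(\theta)=3v^j+\int_v^ujp^{j-1}S_\theta(p)dp.\tag{8}$$
So $|P_j|\le7$ on the unit circle. Write $P_j(\xi)=\sum_{l=0}^jc_{j,l}(\xi_1+i\xi_2)^l(\xi_1-i\xi_2)^{j-l}$. The $c_{j,l}$ are Fourier coefficients of $P_j$ on the circle, so $|P_j(\xi)|\le7(j+1)(\sqrt2\|\xi\|)^j$ on $\mathbb C^2$. Therefore
$$\Phi(\xi)=3+\sum_{j\ge1}i^jP_j(\xi)/j!$$
is entire of exponential type. By (8), for real $r$,
$$\Phi(r\theta)=3e^{irv}+ir\int_v^ue^{irp}S_\theta(p)dp,$$
which is the Fourier transform of the distribution $-S_\theta'$. In particular, $|\Phi(\xi)|\le3+4\|\xi\|$ on $\mathbb R^2$. So $\Phi$ is the Fourier transform of a compactly supported distribution.

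*Step 3: smoothing.* Let $V$ have a smooth density supported in $\Omega$. For $\epsilon\in(0,1)$, let $g_\epsilon\in C_c^\infty(\mathbb R^2)$ have Fourier transform $\Phi((1-\epsilon)\xi)\,\mathbb E[e^{i\epsilon\xi^\top V}]$. By the slice theorem,
$$N_\epsilon(\theta,p):=\int_{\theta^\top z>p}g_\epsilon(z)dz=\mathbb E\Big[S_\theta\Big(\frac{p-\epsilon\theta^\top V}{1-\epsilon}\Big)\Big].$$
This vanishes for $p\ge u(\theta)$, so $g_\epsilon$ is supported in $\Omega$ by the support theorem. Moreover, $0\le N_\epsilon\le3$, and for each switcher $1\le N_\epsilon\le2$ when $\epsilon$ is small enough.

If $\mathcal H\mu_1=\mathcal H\mu_2$, integration against $g_\epsilon$ gives $\int N_\epsilon d\mu_1=\int N_\epsilon d\mu_2$. By Fatou's lemma, along a sequence $\epsilon\to0$,
$$m(\mu_1)\le\liminf\int N_\epsilon d\mu_1\le\limsup\int N_\epsilon d\mu_2\le2m(\mu_2).\tag{9}$$
We conclude by Lemma 1. ∎

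### 4.3. Polyhedra

A box arises when bounded instruments vary freely of each other, an orthant when they are only restricted to be nonnegative, and a simplex when they share a budget.

**Theorem 5.**

1. *If $\Omega$ is a polyhedron, then $\rho(\Omega)\ge k$. In particular, $\rho=2$ for all polygons.*
2. *For simplices, the orthant $[0,\infty)^k$, and the $\ell_1$ ball, $\rho=k$.*
3. *For an absolute constant $c>0$,*
$$\frac{c\,2^k}{k(\log k)^2}\le\rho([-1,1]^k)\le2^{k-1}.$$

*Proof. Lower bound for polyhedra.* Take faces $\{0\}=F_0\subset F_1\subset\dots\subset F_{k+1}=C(\Omega)$ with $\dim F_j=j$, and a basis $e_j\in F_j\setminus F_{j-1}$. We have $F_j=C(\Omega)\cap\mathrm{span}(F_j)$, and $F_j$ lies on one side of $\mathrm{span}(F_{j-1})$. So the last nonzero coordinate of a nonzero vector of $C(\Omega)$ is positive.

Apply $\mathrm{diag}(t,t^2,\dots,t^{k+1})$ and let $t\to\infty$. The rays through the $e_j$ are fixed, and each of the finitely many extreme rays converges to one of them. Thus, for large $t$, the sections of the image cones by $\{\sum_jx_j=1\}$ are polytopes, and they converge to a simplex. Lemma 1.3, Theorem 3, and the continuity of $d$ give $\rho\ge k$.

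*Upper bounds.* Suppose that finitely many points $z_j\in\Omega$ and reals $\alpha_j$ satisfy
$$1\le\sum_j\alpha_j1\{\theta^\top z_j>p\}\le N\tag{10}$$
for all switchers whose hyperplane avoids the $z_j$. We claim that $\rho\le N$. Let $\mathcal H\mu_1=\mathcal H\mu_2$, and replace $z_j$ by $(1-1/n)z_j+x_n/n$ with $x_n\in\Omega$. By Fubini's theorem, for a.e. $x_n$, the transforms agree at the new points and $(\mu_1+\mu_2)$-almost every hyperplane avoids them. The sums in (10) remain uniformly bounded. For almost every switcher they lie in $[1,N]$ when $n$ is large, because that type is then a switcher for the shrunken support. The claim follows as in (9).

For a simplex, put weight 1 on each vertex, which gives $N=k$. The orthant and the simplex have isomorphic cones. For a centrally symmetric polytope with $2N$ vertices, put weight 1 on each vertex and $1-N$ on the centre. The response set of a switcher contains between 1 and $N$ vertices if it misses the centre, and between $N$ and $2N-1$ otherwise. So (10) holds. This gives $k$ for the $\ell_1$ ball and $2^{k-1}$ for the cube.

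*Lower bound for the cube.* Let $t=\log(2k)$, $\eta=1/(tk)$, $L=1+\eta$, and $\omega_n=\pi n/L$. We represent $g(z)=\prod_j\cosh(tz_j)$ in two ways.

First, $g$ is the average of $e^{t\varepsilon^\top z}$ over $\varepsilon\in\{-1,1\}^k$. By (3), $g=\mathcal H\mu$ with $\mu\ge0$ and $m(\mu)\ge e^{tk}$.

Second, on $[-L,L]$ we have the Fourier series
$$\cosh(tx)=\cosh(tL)\sum_{n\in\mathbb Z}(-1)^nq_ne^{i\omega_nx},\qquad q_n=\frac{t\tanh(tL)}{L(t^2+\omega_n^2)}.$$
Taking $x=L$ gives $\sum q_n=1$. Average the series over $[x-\eta,x+\eta]$. For $|x|\le1$, this yields
$$\cosh(tx)=\cosh(tL)\sum_nc_ne^{i\omega_nx},\qquad c_n=(-1)^nq_n\frac{\sin(\eta\omega_n)}{\eta\omega_n}\frac{t\eta}{\sinh(t\eta)}.$$
Here $\sum|c_n|\le1$. Since $q_n\le t/n^2$ for $n\ne0$,
$$\sum|c_n\omega_n|\le\sum q_n\min(|\omega_n|,1/\eta)\le Ct\log(e/\eta)\le C'(\log k)^2.$$
Multiply the $k$ series and take real parts. By (3), $\cos(\xi^\top z)$ is the transform of a measure of total variation at most $2+2\sum_j|\xi_j|$. Hence $g=\mathcal H\nu$, with
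$$\|\nu\|\le\cosh(tL)^k\big(2+2C'k(\log k)^2\big),\qquad\cosh(tL)^k\le e^22^{-k}e^{tk}.$$
Finally, $\mathcal H(\mu+\nu^-)=\mathcal H\nu^+$, so Lemma 1 gives $\rho\ge m(\mu)/\|\nu\|$. ∎

**Remark 3.** The constant $\rho$ is a worst case over populations, and a given law of the data can be more informative. For $k\ge3$, we do not know whether $\rho$ is finite for every convex support.

## 5. Application to Surveys with Randomized Incentives

When the instruments are randomized, the statistician knows $f_Z$ and chooses $\Omega$. By Theorems 1 and 5, drawing them independently from intervals loses identification under (2), whereas drawing them from an ellipsoid does not. We normalize the ellipsoid to be the unit ball, and assume that $f_Z$ is bounded and bounded away from zero on it. From an i.i.d. sample of size $n$, form
$$W_i=\frac{R_iw_\delta(Z_i)}{f_Z(Z_i)},\qquad\widehat F(y)=\frac1n\sum_{i=1}^nW_i1\{Y_i\le y\}.$$

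The difficulty of estimating the distribution function $F$ of $Y$ depends on the share of individuals who switch only near the boundary. For $\kappa,K>0$, let $\mathcal M(\kappa,K)$ be the set of populations such that $\mathbb P(|T|>1-s)\le Ks^\kappa$ for all $s\in(0,1]$.

**Theorem 6.** *There are positive constants $c$ and $C$, not depending on $n$, such that*
$$c\,n^{-\kappa/(2\kappa+k)}\le\inf_{\widetilde F}\sup_{\mathcal M(\kappa,K)}\mathbb E\|\widetilde F-F\|_\infty\le C\,n^{-\kappa/(2\kappa+k)},$$
*where the infimum is over all estimators. The upper bound is achieved by $\widehat F$ with $\delta=n^{-1/(2\kappa+k)}$.*

*Proof.* By (5), the bias of $\widehat F$ is at most $K\delta^\kappa$. Symmetrization, followed by Doob's inequality for the signed sums ordered by the $Y_i$, gives
$$\mathbb E\|\widehat F-\mathbb E\widehat F\|_\infty\le4\sqrt{\mathbb E[W^2]/n}.$$
By Lemma 2, this is at most $C(n\delta^k)^{-1/2}$. The upper bound follows.

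For the lower bound, keep the same $\delta$ and let $\epsilon=\min(K,1/2)\delta^\kappa$. Define two populations $\mathbb P_0$ and $\mathbb P_1$ in which $B/\|B\|$ is uniform and independent of $(Y,T)$. A share $1-\epsilon$ has $T=0$ and a Bernoulli$(1/2)$ outcome. The remaining share has $T=1-\delta$ and, under $\mathbb P_j$, $Y=j$. Both populations belong to $\mathcal M(\kappa,K)$, and their values of $F(0)$ differ by $\epsilon$.

The response probability $r(z)$ of the small group vanishes for $\|z\|\le1-\delta$. Elsewhere, it is at most $C\delta^{(k-1)/2}$, by the formula for the area of a spherical cap. Given $Z$, each of the three values of $(R,RY)$ has probability at least $1/8$. So the $\chi^2$ divergence between the two laws of one observation is at most
$$16\epsilon^2\,\mathbb E[r(Z)^2]\le C\delta^{2\kappa+k}=C/n.$$
The Kullback–Leibler divergence between the two samples is thus bounded. The two-point method [T, Theorem 2.2] gives a risk of at least $c\epsilon$. ∎

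When everybody switches within a smaller concentric ellipsoid, there is no bias. Assume that $Y\ge0$, $\mathbb E[Y]>0$, and $\mathbb E[Y^2]<\infty$. Let $G=\mathbb E|Y-Y'|/(2\mathbb E[Y])$ be the Gini index, where $Y'$ is an independent copy of $Y$. Define
$$\widehat G=\frac{\sum_{i,j}W_iW_j|Y_i-Y_j|}{2\sum_iW_i\sum_jW_jY_j},\qquad\iota(y)=\frac{\mathbb E|y-Y|-G\,(y+\mathbb E[Y])}{\mathbb E[Y]}.$$

**Theorem 7.** *If $|T|\le1-\delta$ a.s. for a fixed $\delta>0$, then $\widehat F$ is unbiased, and $\sqrt n(\widehat G-G)$ converges in law to a centred normal variable with variance $\mathbb E[W^2\iota(Y)^2]$.*

*Proof.* The weight $W$ is bounded, and (5) gives $\mathbb E[W|Y]=1$. This proves unbiasedness. We have
$$\widehat G-G=\frac{n^{-2}\sum_{i,j}W_iW_j\big(|Y_i-Y_j|-G(Y_i+Y_j)\big)}{2\big(n^{-1}\sum_iW_i\big)\big(n^{-1}\sum_jW_jY_j\big)}.$$
The denominator converges to $2\mathbb E[Y]$. The diagonal terms of the numerator contribute $O_P(1/n)$. The other terms form, up to a factor $(n-1)/n$, a centred U-statistic with a square integrable kernel. The conditional mean of this kernel given observation $i$ is $\mathbb E[Y]W_i\iota(Y_i)$. Hoeffding's decomposition gives $\widehat G-G=n^{-1}\sum_iW_i\iota(Y_i)+o_P(n^{-1/2})$. ∎

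These estimators require neither imputation nor a model for the response probability. That probability need not approach 1. It equals $1/2$ a.e. when $\Gamma$ and $-\Gamma$ have the same law, however $Y$ depends on $\Gamma$.

Identity (5) holds individual by individual, so it also applies to a finite population. Suppose that every unit has $|T_i|\le1-\delta$ and a positive inclusion probability, and that the instruments are drawn independently of the sample $\mathcal S$. Then $\sum_{i\in\mathcal S}W_i\phi(y_i)/\mathbb P(i\in\mathcal S)$ is design unbiased for the population total of $\phi(y_i)$, although the data are not missing at random.
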